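# Subpolynomial Approximation in Quasi-Polynomial Time for Time-Dependent QoS Partition, Temporal Cuts, and Median-Closed Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partitioning a delay bound among links with discrete service classes is well understood when the links form a tree and delays are additive. This paper removes both restrictions. The session is forwarded over a given acyclic graph, and the delay of a class may depend on the entry time in any first-in first-out manner. For explicitly listed guarantees, we give a deterministic quasi-polynomial time algorithm that meets every deadline exactly. Its approximation ratio is $N^{O(\log\log\log N/\log\log N)}=N^{o(1)}$, where $N$ is the size of the instance. The same bounds hold for minimizing any sum of nonnegative two-variable cost tables over an ordered domain, provided their sublevel sets are closed under the median. No convexity or translation invariance is needed. This covers minimum cuts and separators in temporal networks. It also covers the deletion of a cheapest set of inequalities from an infeasible integer program with two variables per inequality and polynomially bounded range.**

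***Index Terms*—Approximation algorithms, constraint satisfaction, quality of service (QoS), Sherali–Adams hierarchy, temporal networks.**

## I. Introduction

A session that crosses several providers must buy a service class on each of its links, so that its end-to-end deadlines are met at minimum cost. Raz and Shavitt [18] studied this QoS partition problem for discrete, nonconvex cost functions. They gave fully polynomial approximation schemes for paths and multicast trees, and faster schemes followed [13], [16].

These schemes assume that routes never meet again after they separate, which fails under multipath forwarding. They also assume that a class contributes a fixed delay, which fails on scheduled links.

As an example, take a link with a transit time of 1 ms whose gate opens every 10 ms. A packet that enters at time $a$ leaves by time $10\lceil a/10\rceil+1$. The link can honor the entry–exit pairs $(10,11)$ and $(20,21)$. It can honor neither their average $(15,16)$ nor the shifted pair $(11,12)$. An algorithm for such links therefore cannot average or shift timetables. It can rely only on their order.

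The published ratios that we know of, beyond special topologies, are polynomial in the worst case. With additive delays the problem is the discrete time-cost tradeoff problem. Its known ratios are the largest delay [20] and half the depth of the graph [3]. The related length-bounded cut problem has an $O(n^{2/3})$-approximation [1]. With time-dependent delays, the basic problem is the temporal separator problem of Kempe, Kleinberg, and Kumar [9]. The known ratio there is the number of time steps [6]. Constraints closed under the median are classical in constraint satisfaction [8], but the approximation results concern a fixed domain [4], [11], or costs on single variables [7], [11].

This paper gives a ratio of $N^{o(1)}$ for QoS partition with explicitly listed time-dependent guarantees, on any acyclic graph and with no violation of the deadlines. The algorithm is deterministic and runs in quasi-polynomial time. We obtain the same bounds for temporal cuts and separators. We then prove them for every sum of two-variable cost tables with median-closed sublevel sets (Theorem 4). This class includes every table that is monotone in each argument separately, in either direction.

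The algorithm rounds a Sherali–Adams relaxation [19]. It builds a timetable as the *maximum of local timetables*, each of which matters on only a small fraction of the nodes and is found recursively. A level of recursion that shrinks the instance by a factor $K$ increases the cost by only $K^{o(1)}$.

Several tools are borrowed. Conditioning to remove correlations is from [2], [17], and geometric random shifts are from [12], [14]. Section VII uses the doubling of variables from [7], and ball growing as it is applied to 2CNF deletion in [10]. The new steps are Lemmas 3–5, which cut a fractional solution into small pieces that can be rounded independently.

Section II gives the model, and Section III shows why the approach of [18] does not extend. Section IV develops the tools, and Section V gives the algorithm. Section VI treats temporal cuts, and Section VII treats general cost functions.

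## II. Model

### A. Service Classes

We are given a directed acyclic graph with a source $s$ and a set of receivers. Every node lies on a route from $s$ to a receiver. Receiver $z$ has an integer deadline $D_z\le D$.

Link $e$ offers finitely many classes. Class $j$ has a cost $c_{e,j}\ge0$ and a *guarantee* $f_{e,j}$, meaning that a packet that enters by time $a$ leaves by time $f_{e,j}(a)\ge a$. Guarantees are integer valued and nondecreasing, which is the first-in first-out assumption. They are given as tables or as lists of steps. The classes of a link need not be comparable.

*Definition 1:* (The time-dependent QoS partition problem.) Choose one class per link, at minimum total cost, so that along every route from $s$ to a receiver $z$ the composition of the guarantees maps $0$ to at most $D_z$.

The additive model is the case $f_{e,j}(a)=a+d_{e,j}$.

### B. Monotone Constraints

Let $[q]=\{0,\dots,q-1\}$. An *assignment* gives each variable $v$ a value $t_v\in[q]$.

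*Definition 2:* A *monotone constraint* $e=(u,v,f)$ requires $t_v\ge f(t_u)$, where $f:[q]\to\{0,\dots,q\}$ is nondecreasing. A *monotone instance* $I$ is a list of such constraints with weights $c_e\in(0,\infty]$. The cost of an assignment $t$, denoted $\mathrm{cost}(I,t)$, is the total weight of the constraints that fail. The minimum cost is OPT.

Constraints of infinite weight are called *hard*. We always assume that OPT is finite.

We allow *loops*, that is, $u=v$. A loop can express any restriction $t_v\in S$: let $f(a)$ be the least element of $S$ that is at least $a$, or $q$ if there is none.

*Claim 1:* The time-dependent QoS partition problem reduces to monotone instances of polynomial size, with no loss in the ratio.

*Proof:* A choice of classes is feasible if and only if there are times $t_v\in\{0,\dots,D\}$ with $t_z\le D_z$ for each receiver and $t_v\ge f_{e,j}(t_u)$ for the chosen class of each link $e=(u,v)$. For one direction, take the worst-case arrival times. For the other, use monotonicity along each route. A worst-case arrival time is $0$ or a value of some guarantee, so we keep only these times and renumber them.

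Make the deadlines hard. Sort the $l$ classes of $e$ by increasing cost, and put $c_{e,l+1}=\infty$. For each $j\le l$, add the constraint $t_v\ge\min_{i\le j}f_{e,i}(t_u)$ with weight $c_{e,j+1}-c_{e,j}$, omitting zero weights. The cheapest class that honors $(t_u,t_v)$ costs $c_{e,1}$ plus the weight of those constraints of $e$ that fail. □

*Claim 2:* If $m$ assignments satisfy a monotone constraint, then so does the assignment $Y$ that takes the $h$th smallest of their values at every variable.

*Proof:* At least $h$ of the assignments have $t_v\le Y_v$, and fewer than $h$ have $t_u<Y_u$. One of them therefore gives $Y_v\ge t_v\ge f(t_u)\ge f(Y_u)$. □

For an input with $n$ variables and $m$ constraints, put
$$N=\max\{2nq,\ 2(m+n),\ N_0\},\qquad \ell=\lceil\log_2N\rceil,\qquad p=N^{-6},$$
where $N_0$ is a large absolute constant. These parameters stay fixed throughout the recursion. Running times omit a factor polynomial in the bit length of the input numbers.

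*Claim 3:* Suppose that on instances with finite weights, of total weight $W$, an algorithm achieves cost at most $\beta(\mathrm{OPT}+W/N^3)$, where $2\beta<N$. Then $N+1$ runs of it give a $2\beta$-approximation, with hard constraints allowed.

*Proof:* If $\mathrm{OPT}=0$, a run with all weights set to 1 has cost below 1, so it satisfies every constraint.

Otherwise, try every value of the largest weight $c^*$ that fails in an optimal assignment. For the correct value, $c^*\le \mathrm{OPT}\le Nc^*$. Cap all weights at $N^2c^*$, so that $W\le N^3c^*$. The output costs at most $2\beta\,\mathrm{OPT}<N^2c^*$, so no capped constraint fails. Return the best output over all runs. □

## III. Hardness Results

Already for additive delays, no polynomial time algorithm has a constant ratio, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$ [21]. Monotone instances also include directed feedback vertex set, for which a recent preprint proves every constant ratio NP-hard [15].

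The schemes of [18] first approximate the *benefit*, which is the saving relative to buying the most expensive class on every link. The next lemma shows that this route is closed on acyclic graphs. It is a version of the known reduction from vertex cover [5].

*Lemma 1:* For every fixed $\epsilon>0$, it is NP-hard to approximate the maximum benefit within $n^{1-\epsilon}$ on $n$-node acyclic graphs. This holds even with additive delays and at most two classes per link.

*Proof:* Let $H$ be a graph on $\{1,\dots,h\}$. Create the source $s$ and nodes $a_i,b_i$, where $b_i$ is a receiver with deadline $2i+2$. Link $(s,a_i)$ is free and has delay $2i$. Link $(a_i,b_i)$ has delay 0 at cost 1, or delay 2 at cost 0. Call $i$ *slow* if the latter class is chosen. For each edge $\{i,j\}$ of $H$ with $i<j$, add a free link $(b_i,a_j)$ of delay $2(j-i)-1$.

If adjacent $i<j$ are both slow, then some route reaches $b_j$ at time $2j+3$, which is too late. Conversely, suppose that the slow set is independent. Give $(a_i,b_i)$ the times $(2i,2i+2)$ when $i$ is slow, and $(2i+1,2i+1)$ otherwise. This timetable is valid.

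The maximum benefit thus equals the independence number of $H$, which is NP-hard to approximate within $h^{1-\epsilon}$ for every fixed $\epsilon>0$ [22]. □

## IV. Local Distributions

From here on weights are finite, except where Claim 3 is invoked.

*Definition 3:* A *local distribution* $\mu$ of order $k$ on a set $U$ of variables gives a probability distribution on $[q]^S$ for every $S\subseteq U$ with $|S|\le k$. These distributions must agree on common variables. For an instance $I$ on $U$, put
$$\mathrm{val}(I,\mu)=\sum_e c_e\big(\mu(e\text{ fails})+p\big).$$

A local distribution of minimum value is found by a linear program of size $N^{O(k)}$. Its value is at most $\mathrm{OPT}+pW$.

If $E$ is an event of positive probability that depends on one variable, then $\mu|E$ is a local distribution of order $k-1$.

For $0<\theta\le1$, the *quantile* $Q_v(\theta)$ is the least $a$ with $\mu(t_v\le a)\ge\theta$. Thus
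$$Q_v(\theta)\ge a\iff \mu(t_v<a)<\theta. \tag{1}$$

### A. Removing Correlations

For a local distribution $\nu$ and a variable $r$, let $T_r=Q_r(1/2)$ and $E_r=\{t_r\ge T_r\}$. Then $\nu(E_r)>1/2$ and $\nu(t_r>T_r)\le1/2$.

Let $C_r$ be the set of variables whose distributions under $\nu$ and under $\nu|E_r$ are at total variation distance more than $1/4$. Put $\sigma=32\ell^2$.

*Lemma 2:* Given $\mu$ of order $k\ge\sigma+3$, one can compute $\nu$ of order $k-\sigma$ such that $\mathrm{val}(I,\nu)\le2\,\mathrm{val}(I,\mu)$ and $|C_r|\le|U|/\ell$ for all $r$.

*Proof:* Consider the following random process, starting from $\mu$. While the current distribution has a variable $r$ with $|C_r|>|U|/\ell$, take the first such $r$, sample whether $E_r$ holds, and condition on the outcome. Stop after at most $\sigma$ steps.

Let $\Phi$ be the sum of the entropies of the single variables, so that $0\le\Phi\le|U|\ln q\le|U|\ell$. In one step, the expected drop in the entropy of $t_v$ is its mutual information with the indicator of $E_r$. This is always nonnegative. For $v\in C_r$, Pinsker's inequality shows that it is at least $\frac12\cdot2\cdot(1/4)^2=1/16$.

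Each step therefore lowers $\Phi$ by at least $|U|/(16\ell)$ in expectation, and the expected number of steps is at most $16\ell^2$. With probability at least $1/2$, the process takes fewer than $\sigma$ steps and so ends with all the sets $C_r$ small.

The expected final value is $\mathrm{val}(I,\mu)$. Hence one of these outcomes has at most twice that value. We find it by enumerating the at most $2^\sigma$ outcomes. □

### B. Concentration

The next lemma confines every variable to a narrow range of quantiles. It uses two batches of samples. The large batch ensures concentration, but it is rarely needed, so its size enters the loss only through a logarithm.

*Lemma 3:* Let $\lambda$ be a local distribution of order at least 2 with quantiles $Q_v$, and let $0<\theta<\theta+\gamma\le1$. One can compute $\lambda'$, of the same order, such that

1. $\lambda'\big(t_v\notin[Q_v(\theta),Q_v(\theta+\gamma)]\big)\le p$ for every $v$;
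2. $\lambda'(e\text{ fails})\le A(\gamma)\,\lambda(e\text{ fails})+2p$ for every monotone constraint $e$.

Here $2\le A(\gamma)=O(\gamma^{-2}\log(\ell/\gamma))$.

*Proof:* Put
$$\eta=\gamma/6,\qquad m_2=\lceil18\gamma^{-2}\ln(4/p)\rceil,\qquad m_1=\lceil18\gamma^{-2}\ln(2m_2)\rceil.$$
The *$\varphi$-point* of a batch of $m$ independent samples of $t_v$ is the $\lceil\varphi m\rceil$th smallest of them. By Hoeffding's inequality, it lies outside $[Q_v(\varphi-\eta),Q_v(\varphi+\eta)]$ with probability at most $2e^{-2\eta^2m}$. When this happens we call the point *bad*.

For a set $S$ within the order of $\lambda$, draw two independent batches of assignments to $S$, of sizes $m_1$ and $m_2$. Let $Y_v$ be the $(\theta+3\eta)$-point of the first batch. Let $Y^-_v\le Y^+_v$ be the $(\theta+\eta)$-point and the $(\theta+5\eta)$-point of the second. Output the median of $Y_v^-,Y_v,Y_v^+$. The output at $v$ depends only on the samples at $v$, so this defines a local distribution $\lambda'$.

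With probability at least $1-p$, neither $Y_v^-$ nor $Y_v^+$ is bad. The output lies between them, which proves item 1. If $Y_v$ is not bad either, then the output equals $Y_v$. Note that $Y_v$ is bad with probability at most $1/m_2$.

Let $e=(u,v,f)$ and $x=\lambda(e\text{ fails})$. Consider three events.

- Some sample of the first batch fails $e$. This has probability at most $m_1x$.
- A point of the second batch is bad at $u$ or at $v$. This has probability at most $2p$.
- $Y_u$ or $Y_v$ is bad, and some sample of the second batch fails $e$. By independence, this has probability at most $(2/m_2)\,m_2x=2x$.

Suppose that none of them occurs. Then either the output equals $Y$ at both $u$ and $v$, or all samples of both batches satisfy $e$. In both cases the output satisfies $e$, by Claim 2. So item 2 holds with $A(\gamma)=m_1+2$. □

### C. Gluing Local Timetables

The maximum of assignments that satisfy a monotone constraint also satisfies it. The next lemma arranges that only a constant number of assignments, on average, compete for the maximum at each variable. Its input is a monotone instance $I$ on $U$, a local distribution $\nu$ of order $k\ge3$, and the following data.

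- A nonempty set $R$ of *centers*, partitioned into $R_1$ and $R_2$. Each center $r$ has an event $E_r$ on one variable, with $\nu(E_r)\ge1/4$. We write $Q_{r,v}$ for the quantiles of $\nu|E_r$.
- For $i=1,2$, a number $b_i\in(0,1/2]$ and a positive integer $J_i$ with $|R_i|\le2^{J_i-1}$. We write $b(r)=b_i$ for $r\in R_i$.
- For each variable $v$, a value $T_v$ and a *default center* $r_v$ with $Q_{r_v,v}(b(r_v))\ge T_v$.

An assignment $g$ *respects* $e=(u,v,f)$ if it satisfies $e$ and, in addition, $g_u\le\max_rQ_{r,u}(2b(r))$ and $g_v\ge T_v$.

*Lemma 4:* One can compute sets $U_r$ that cover $U$, monotone instances $I_r$ on $U_r$, and local distributions $\mu_r$ on $U_r$ of order $k-1$, with these properties.

(a) If $v\in U_r$, then $r=r_v$ or $Q_{r,v}(2b(r))>T_v$.

(b) For $i=1,2$, we have $\sum_{r\in R_i}\mathrm{val}(I_r,\mu_r)\le21A(b_i/J_i)\,\mathrm{val}(I,\nu)$.

(c) Let $g^r$ be any assignments to the sets $U_r$, and let $g_v=\max\{g^r_v:v\in U_r\}$. The constraints that $g$ does not respect have total weight at most $\sum_r\mathrm{cost}(I_r,g^r)$.

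*Proof:* *The sets.* Each $r\in R_i$ independently draws an index $j_r\in\{0,\dots,J_i-1\}$. The index $j\le J_i-2$ has probability $2^{-j-1}$, and the top index has probability $2^{-(J_i-1)}$. Put $\theta_{r,j}=b_i(1+j/J_i)$, and define
$$lo_r(v)=Q_{r,v}(\theta_{r,j_r}),\qquad hi_r(v)=Q_{r,v}(\theta_{r,j_r+1}),\qquad M(v)=\max_r lo_r(v).$$
The default center shows that $M(v)\ge T_v$. Let $\omega(v)$ be a center that attains $M(v)$, chosen to be $r_v$ when $M(v)=T_v$. Set
$$U_r=\{v:\ hi_r(v)>M(v)\ \text{ or }\ \omega(v)=r\}.$$
Property (a) follows, since $lo_r(v)\le hi_r(v)\le Q_{r,v}(2b(r))$.

*The overlap.* Fix $v$, a center $r$, and an index $j$ below the top. Let $F$ be the event that $Q_{r,v}(\theta_{r,j+1})>lo_{r'}(v)$ for all $r'\ne r$. It is independent of $j_r$, so
$$\Pr[j_r=j,\ hi_r(v)>M(v)]\le\Pr[j_r=j]\Pr[F]\le2\Pr[j_r=j+1,\ F].$$
In the last event, $r$ is the unique center that attains $M(v)$. These events are disjoint for distinct pairs $(r,j)$, so the left sides sum to at most 2.

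The expected number of centers with the top index is at most 1 in each $R_i$. The center $\omega(v)$ adds at most one more. Hence the quantity
$$n(v)=1+|\{r:hi_r(v)>M(v)\}|$$
has expectation at most 5, and it bounds the number of sets $U_r$ that contain $v$.

Write $x_e=\nu(e\text{ fails})$. We fix the indices one at a time, by the method of conditional expectations, so that
$$\sum_{e=(u,v,f)}c_e(x_e+p)\,n(u)\le5\,\mathrm{val}(I,\nu). \tag{2}$$
The conditional expectations can be computed because the indices are independent.

*The instances.* Each $e=(u,v,f)$ has the following *copies*, all of weight $c_e$.

1. In every $I_r$ with $u,v\in U_r$, the constraint $e$ itself.
2. In every $I_r$ with $u\in U_r$ and $v\notin U_r$, the loop $f(t_u)\le hi_r(v)$.
3. In every $I_r$ with $u\in U_r$, the loop $t_u\le hi_r(u)$.
4. In $I_{\omega(v)}$, the loop $t_v\ge M(v)$.

Suppose that all the copies of $e$ hold, and let $r$ attain $g_u$. Copy 3 gives $g_u\le hi_r(u)$, and copy 4 gives $g_v\ge M(v)\ge T_v$. If $v\in U_r$, then $g_v\ge g^r_v\ge f(g_u)$. If $v\notin U_r$, then
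$$f(g_u)\le hi_r(v)\le M(v)\le g_v .$$
So $g$ respects $e$, which proves (c).

*The distributions.* For $r\in R_i$, apply Lemma 3 to $\nu|E_r$ with $\theta=\theta_{r,j_r}$ and $\gamma=b_i/J_i$. Write $A=A(\gamma)$. Under the resulting distribution, each variable $v\in U$ lies in $[lo_r(v),hi_r(v)]$ except with probability $p$. Also, $e$ fails with probability at most $4Ax_e+2p$. Let $\mu_r$ be the restriction of this distribution to $U_r$.

A copy of type 2 fails only if $e$ fails or $t_v>hi_r(v)$. A copy of type 1 or 2 therefore fails with probability at most $4Ax_e+3p$. A copy of type 3 or 4 fails with probability at most $p$.

For each $r\in R_i$ with $u\in U_r$, the copies of types 1–3 thus contribute at most
$$c_e(4Ax_e+6p)\le4A\,c_e(x_e+p)$$
to the value. Copy 4 contributes at most $2pc_e$. By (2), the total is at most $(20A+2)\,\mathrm{val}(I,\nu)$, which proves (b). □

## V. Approximations

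We now choose the centers so that every $U_r$ is small. There are two cases. A center that raises very few variables gives a tiny set $U_r$, which pays for a polylogarithmic loss. The remaining centers can be replaced by a few representatives, and then a much smaller $J_i$, and hence a much smaller loss, suffices. Put
$$\kappa=\lceil\log_2\ell\rceil^2,\qquad K_1=2^\kappa,\qquad K_2=\ell.$$

*Lemma 5:* Let $I$ be a monotone instance on $U$ with $2\le|U|\le N$, and let $\mu$ have order $k\ge\sigma+3$. One can compute pairs $(I_r,\mu_r)$ of order $k-\sigma-1$, indexed by $r\in R_1\cup R_2$, that satisfy Lemma 4(c) and
$$|U_r|\le\max\{1,\,2|U|/K_i\}\ \ (r\in R_i),\qquad\sum_{r\in R_i}\mathrm{val}(I_r,\mu_r)\le\Lambda_i\,\mathrm{val}(I,\mu).$$
Here $\Lambda_1=O(\ell^2\log\ell)$ and $\Lambda_2=O(\log^5\ell)$.

*Proof:* Take $\nu$ from Lemma 2, with $T_r$, $E_r$ and $C_r$ as in Section IV-A. For $r\in U$, let
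$$S_r=\{v:\ \nu(t_v\le T_v\mid E_r)<1/16\}.$$
Let $R_1$ consist of the variables $r$ with $|S_r|\le|U|/K_1$. Let $R_2$ be a maximal subset of $U\setminus R_1$ whose sets $S_r$ are pairwise disjoint. Then $|R_2|<K_1$. We apply Lemma 4 with
$$b_1=1/32,\quad J_1=\ell+1,\qquad b_2=1/8,\quad J_2=\kappa+1.$$

It remains to name the default centers. For $v\in R_1$ take $r_v=v$, which is valid by (1).

For $v\notin R_1$, maximality gives $r\in R_2$ and a variable $w\in S_r\cap S_v$. Let $B=\{t_w>T_w\}$, so that $\nu(B)\le1/2$. From $\nu(B\mid E_v)>15/16$ and $\nu(E_v)>1/2$ we get
$$\nu(B\setminus E_v)<1/32,\qquad\nu(E_v)<8/15.$$
It follows that
$$\nu(t_v<T_v\mid E_r)\le\nu(\neg B\mid E_r)+\frac{\nu(B\setminus E_v)}{\nu(E_r)}<\frac1{16}+\frac1{16}=b_2 .$$
Only three variables occur in this calculation, so it is valid for $\nu$. By (1), we may take $r_v=r$. Moreover, $\nu(E_v\mid E_r)-\nu(E_v)>7/8-8/15>1/4$, so $v\in C_r$.

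We bound the sizes by Lemma 4(a). For $r\in R_1$, it gives $U_r\subseteq\{r\}\cup S_r$, and so $|U_r|\le\max\{1,2|U|/K_1\}$.

For $r\in R_2$, a variable $v\in U_r$ either has $r_v=r$, or satisfies $\nu(t_v\le T_v\mid E_r)<1/4$. In both cases $v\in C_r$, so $|U_r|\le|U|/\ell$.

Finally, Lemmas 2 and 4(b) give $\Lambda_i=42A(b_i/J_i)$, which has the stated size. □

The algorithm appears in Fig. 1.

> **Round** $(I,\mu)$
> 1. If $I$ has one variable, return its best value.
> 2. Compute the pairs $(I_r,\mu_r)$ of Lemma 5.
> 3. For each $r$ with $U_r\neq\emptyset$: $g^r=\mathrm{Round}(I_r,\mu_r)$.
> 4. Return $g$, where $g_v=\max\{g^r_v:v\in U_r\}$.

Fig. 1. Algorithm Round.

*Lemma 6:* Let $k_0=\ell(\sigma+1)+2$. Given a monotone instance on at most $N$ variables and a local distribution $\mu$ of order $k_0$, Round returns an assignment of cost at most $\alpha\,\mathrm{val}(I,\mu)$, where
$$\alpha=N^{O(\log\log\log N/\log\log N)}.$$

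*Proof:* Since $K_1,K_2\ge4$, the number of variables at least halves in each call. A branch of the recursion therefore uses Lemma 5 at most $\ell$ times, and order $k_0$ suffices.

Put $\Lambda=2\max\{\Lambda_1,\Lambda_2\}$ and
$$\delta=\max_{i=1,2}\frac{\log(2\Lambda_i)}{\log(K_i/2)}=O\!\left(\frac{\log\log\ell}{\log\ell}\right),$$
so that $\Lambda_i(2/K_i)^\delta\le1/2$ for both $i$.

On one variable, $\mu$ is a true distribution, and the best value costs at most $\mathrm{val}(I,\mu)$. For $|U|\ge2$, we show by induction that the cost is at most $\Lambda|U|^\delta\,\mathrm{val}(I,\mu)$. By Lemma 5, the ratio of the cost to $\mathrm{val}(I,\mu)$ is at most
$$\sum_{i=1,2}\Lambda_i\max\{1,\ \Lambda(2|U|/K_i)^\delta\}\le\sum_{i=1,2}\max\{\Lambda/2,\ \Lambda|U|^\delta/2\}=\Lambda|U|^\delta .$$
Take $\alpha=\Lambda N^\delta$. □

We apply Round to an optimal local distribution of order $k_0=O(\ell^3)$. The linear program has size $2^{O(\ell^4)}$, and there are $N^{O(\ell)}$ recursive calls. The number of constraints at most triples per level.

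Lemma 3 uses $m=O(\ell^3)$ samples in these calls. Its output is computed by enumerating $q^{k_0m}=2^{O(\ell^7)}$ outcomes for each set of variables. If we store probabilities over a common denominator, their bit length grows by a factor of at most $m$ per level, and so by $\ell^{O(\ell)}$ in all.

The output costs at most $\alpha(\mathrm{OPT}+pW)$. Claims 3 and 1 now give the following two theorems.

*Theorem 1:* Monotone instances, with hard constraints allowed, have a deterministic $N^{O(\log\log\log N/\log\log N)}$-approximation algorithm that runs in time $2^{O(\log^7N)}$.

*Theorem 2:* The time-dependent QoS partition problem on acyclic graphs, with guarantees given as tables or lists of steps, has a deterministic approximation algorithm with the same bounds. Here $N$ is polynomial in the number of nodes, classes and listed steps. Every deadline is met exactly.

## VI. Temporal Cuts

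In a *temporal network*, each link $(u,v)$ has a list of connections. A connection has a departure time and an arrival time that is no earlier. A *journey* is a walk that uses one connection per link, each departing no earlier than the previous one arrives. The network may have cycles.

*Definition 4:* Given terminals $s$ and $z$, a *temporal cut* is a set of links whose removal destroys all journeys from $s$ to $z$. A *temporal separator* is a set of nonterminal nodes with the same property.

Removing a link removes all of its connections, which is why this is not an ordinary minimum cut problem.

*Theorem 3:* A minimum-cost temporal cut or separator, in a directed or undirected network with listed connections, can be approximated within the ratio and time of Theorem 1. Here $N$ is polynomial in the number of nodes and connections.

*Proof:* Let the domain consist of the listed times and $\infty$. For a link $e=(u,v)$, let $\phi_e(a)$ be the earliest arrival among its connections that depart at time $a$ or later, or $\infty$ if there is none.

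Impose $t_v\le\phi_e(t_u)$, with the cost of $e$ as its weight. Add hard constraints that $t_s$ is the least time and that $t_z=\infty$. After reversing the order of the domain, all of these are monotone constraints.

Given a cut, the earliest arrival times in the remaining network satisfy all the constraints except those of removed links. Conversely, remove the links whose constraints fail under an assignment $t$. By induction, a surviving journey from $s$ reaches each node $v$ at time at least $t_v$, so it does not reach $z$.

For separators, make the link constraints hard. Split each nonterminal $v$ into an entry node $v'$ and an exit node $v''$, and give the constraint $t_{v''}\le t_{v'}$ the cost of $v$.

An undirected link is replaced by two opposite links of the same cost. Since $\phi_e(a)\ge a$, at most one of their two constraints fails under any assignment. □

## VII. General Cost Functions

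So far, raising one variable could only force another variable up. A requirement such as $t_y+t_z\le D_{yz}$, on the arrival times at two receivers, is not of this kind. This section treats all directions of monotonicity together.

### A. Constraints in Both Directions

Give each variable $v$ a *mirror* $\bar v$, with $t_{\bar v}=q-1-t_v$. Variables and mirrors are called *literals*. A *staircase constraint* is a monotone constraint between two literals.

Such a constraint $e=(x,y,f)$ has a *contrapositive* $\bar e=(\bar y,\bar x,\bar f)$. This is the monotone constraint with
$$b\ge f(a)\iff q-1-a\ge\bar f(q-1-b).$$

Let $I$ be an instance of staircase constraints, of finite total weight $W$. Form a monotone instance $\hat I$ that treats all the literals as independent variables. It contains each $e$ and $\bar e$ with weight $c_e$. For each literal, it also contains a loop that always holds, with weight $NW$.

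Let $\mu$ be an optimal local distribution of order $k_0+1$ for $I$. It induces a local distribution on the literals, with
$$\mathrm{val}(\hat I,\mu)\le2\,\mathrm{OPT}+p(2W+N^2W)\le2(\mathrm{OPT}+W/N^3). \tag{3}$$

A *test* is a pair $i=(x,a)$, where $x$ is a literal and $1\le a\le q-1$. Its event is $A_i=\{t_x\ge a\}$. Its negation $\bar i=(\bar x,q-a)$ has the complementary event. There are at most $N$ tests.

Put $\Delta=1/(4\ell+4)$. A set $S$ of tests is *compatible* if $\mu(A_i)\ge1/4$ and $\mu(A_i\cap A_j)\ge\Delta/4$ for all $i,j\in S$.

*Lemma 7:* One can find at most $\ell+2$ compatible sets such that every test, or its negation, belongs to one of them.

*Proof:* The tests with $\mu(A_i)>1/2+\Delta/4$ form one compatible set. It remains to cover the *balanced* tests, those with $|\mu(A_i)-1/2|\le\Delta/4$.

The function $d(i,j)=\mu(A_i\triangle A_j)$ satisfies the triangle inequality, and $d(i,\bar j)=1-d(i,j)$. For balanced tests,
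$$2\mu(A_i\cap A_j)=\mu(A_i)+\mu(A_j)-1+d(i,\bar j)\ge d(i,\bar j)-\Delta/2 .$$
A set of balanced tests is therefore compatible if $d(i,\bar j)\ge\Delta$ for all its members $i,j$.

To build one such set $S$, let $Y$ be the set of balanced tests not yet covered. It is closed under negation. Pick $r\in Y$, and let $Y_h=\{i\in Y:d(r,i)\le h\Delta\}$. Take the least $h\ge0$ with $|Y_{h+1}|\le2|Y_h|$. Then $h\le\ell$, so $Y_{h+1}$ has radius at most $1/4$. Add $Y_h$ to $S$, and remove $Y_{h+1}$ and its negations from $Y$. Repeat until $Y$ is empty.

If $i$ and $j$ are added together, then $d(i,\bar j)\ge1/2$. If $j$ is added after $i$, then $\bar j$ was in $Y\setminus Y_{h+1}$ when $i$ was added, so $d(i,\bar j)>\Delta$. Hence $S$ is compatible.

The set $S$ and its negations contain at least half of the uncovered balanced tests. So $\ell+1$ such sets suffice. □

*Lemma 8:* For a nonempty compatible set $S$, one can compute an assignment $L$ to $\hat I$ such that

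1. $L_x\ge a$ for all $(x,a)\in S$;
2. $L_x+L_{\bar x}\le q-1$ for all literals $x$;
3. $\mathrm{cost}(\hat I,L)\le\alpha'(\mathrm{OPT}+W/N^3)$, where $\alpha'=\alpha\,\ell^{O(1)}$ and OPT refers to $I$.

*Proof:* Apply Lemma 4 to $\hat I$ and $\mu$, with
$$R_1=S,\quad R_2=\emptyset,\quad E_r=A_r,\quad b_1=\Delta/16,\quad J_1=\ell+1.$$
Let $T_x$ be the largest $a$ with $(x,a)\in S$, and let that test be the default center of $x$. If there is no such test, take $T_x=0$ and any default center.

Solve each $I_r$ by Round, and let $L$ be the maximum of the results. By Lemmas 4 and 6 and by (3), the constraints that $L$ does not respect have weight at most $\alpha'(\mathrm{OPT}+W/N^3)$. This gives item 3.

That weight is at most $2\alpha'W<NW$, so all the added loops are respected. Hence
$$T_x\le L_x\le\max_{r\in S}Q_{r,x}(\Delta/8)$$
for every literal $x$, which gives item 1.

Suppose that $L_x=a$ and $L_{\bar x}\ge q-a$. By (1), there are $r,r'\in S$ with $\mu(t_x<a\mid A_r)<\Delta/8$ and $\mu(t_x\ge a\mid A_{r'})<\Delta/8$. Then $\mu(A_r\cap A_{r'})<\Delta/4$, which contradicts compatibility. This gives item 2. □

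*Lemma 9:* Instances of staircase constraints, with hard constraints allowed, have a deterministic $N^{O(\log\log\log N/\log\log N)}$-approximation algorithm that runs in time $2^{O(\log^9N)}$.

*Proof:* Assume first that the weights are finite. Apply Lemma 8 to each nonempty set of Lemma 7. Each result $L$ defines a map on assignments to $I$, which clamps $t_x$ to the interval $[L_x,\ q-1-L_{\bar x}]$. This interval is nonempty by item 2, and the clamps of $x$ and $\bar x$ agree. Compose all these maps, in any order.

The composition is a constant map. To see this, fix a variable $v$ and two consecutive values $a-1$ and $a$. Each clamp either fixes both values or sends them to the same value. The clamp whose set contains $(v,a)$ or its negation does the latter, by item 1. Let $g$ be the constant assignment so obtained.

Let $e$ be a constraint that is satisfied by some assignment to $I$, and suppose that every $L$ satisfies both $e$ and $\bar e$. Since $L$ satisfies $\bar e$, the assignment $x\mapsto q-1-L_{\bar x}$ satisfies $e$. A clamp takes the median of this assignment, $L$, and $t$. By Claim 2, it preserves the satisfaction of $e$. So $g$ satisfies $e$.

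The constraints that no assignment satisfies weigh at most OPT. Therefore
$$\mathrm{cost}(I,g)\le\big(1+(\ell+2)\alpha'\big)(\mathrm{OPT}+W/N^3).$$
The proof of Claim 3 applies unchanged to staircase constraints, and it gives the ratio.

In Lemma 8 we have $b_1/J_1=\Theta(\ell^{-2})$, so Lemma 3 uses $O(\ell^5)$ samples there. This accounts for the running time. □

### B. Median-Closed Cost Functions

*Definition 5:* A cost function $C:[q]^2\to[0,\infty]$ is *median-closed* if, for any three points, its value at their coordinatewise median is at most the largest of its values at the points.

Equivalently, every sublevel set of $C$ is closed under the median. By Claim 2, the following functions are median-closed:

- every function that is monotone in each argument, in either direction;
- every function of a single argument;
- every function $h(\phi(a)-\psi(b))$, where $\phi$ and $\psi$ are monotone and $h$ is first nonincreasing and then nondecreasing.

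*Theorem 4:* Consider the problem of minimizing
$$\sum_eC_e(t_{u_e},t_{v_e})\qquad\text{over }t\in[q]^n,$$
where the $C_e$ are median-closed, are given as tables, and have a sum with finite minimum. This problem has a deterministic $N^{O(\log\log\log N/\log\log N)}$-approximation algorithm that runs in time $2^{O(\log^9N)}$. Here $N$ is polynomial in $n$, $q$ and the number of terms.

*Proof:* We first show that a median-closed set $P\subseteq[q]^2$ is the conjunction of six staircase constraints on a point $(a,b)$.

Two loops say that $a$ and $b$ lie in the respective projections of $P$. Four more constraints say that each closed quadrant with corner $(a,b)$ meets $P$. For example, one quadrant condition is
$$b\ge\min\{b':(a',b')\in P,\ a'\ge a\},$$
where an empty minimum is $q$. The other three are its mirror images.

Every point of $P$ satisfies all six constraints. Conversely, suppose that $(a,b)$ satisfies them. Take points $(a,b')$ and $(a',b)$ of $P$. The appropriate quadrant contains a point $(a'',b'')\in P$ such that $a$ lies between $a'$ and $a''$, and $b$ lies between $b'$ and $b''$. The median of these three points is $(a,b)$, so $(a,b)\in P$.

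Now let $w_0<\dots<w_h$ be the values of $C_e$. Then
$$C_e=w_0+\sum_{i<h}(w_{i+1}-w_i)\,\mathbf 1[C_e>w_i].$$
Give weight $w_{i+1}-w_i$ to each of the six constraints that describe $\{C_e\le w_i\}$. Apart from the constant $w_0\ge0$, this never lowers the cost of an assignment, and it raises that cost by a factor of at most 6. Lemma 9 completes the proof. □

A linear inequality in two variables is a staircase constraint, whatever the signs of its coefficients. Lemma 9 thus gives the following.

*Corollary 1:* Consider weighted linear inequalities, each in two integer variables, where every variable has a range of at most $q$ values. A minimum-weight set of inequalities whose removal makes the system feasible can be approximated within the bounds of Theorem 4. Here $N$ is polynomial in $q$ and in the numbers of variables and inequalities.

## VIII. Discussion

A subpolynomial ratio for QoS partition requires neither a tree nor additive delays. It is enough that waiting never lets a packet leave earlier. One consequence is that none of the problems in Theorems 1–4 is NP-hard to approximate within a fixed power of $N$, unless NP has quasi-polynomial time algorithms. This separates the cost objective from the benefit objective of Lemma 1.

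The algorithms are of theoretical interest, since their running time is quasi-polynomial and their constants are large. They also take the forwarding graph as given, so they do not address the choice of routes.

Two questions remain open. The first is whether a subpolynomial ratio for time-dependent guarantees can be achieved in polynomial time. The second is whether the loss can be made to add over the levels of the recursion rather than multiply, which would give a polylogarithmic ratio for all median-closed cost functions.

## References

[1] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, "Length-bounded cuts and flows," *ACM Trans. Algorithms*, vol. 7, no. 1, 2010.

[2] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[3] S. Daboul, S. Held, and J. Vygen, "Approximating the discrete time-cost tradeoff problem with bounded depth," arXiv:2011.02446, 2020.

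[4] V. Dalmau, M. Kozik, A. Krokhin, K. Makarychev, Y. Makarychev, and J. Opršal, "Robust algorithms with polynomial loss for near-unanimity CSPs," *SIAM J. Comput.*, vol. 48, 2019.

[5] A. Grigoriev and G. J. Woeginger, "Project scheduling with irregular costs: Complexity, approximability, and algorithms," *Acta Informatica*, vol. 41, 2004.

[6] H. A. Harutyunyan, K. Koupayi, and D. Pankratov, "Temporal separators with deadlines," in *Proc. ISAAC*, 2023.

[7] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Math. Programming*, vol. 62, 1993.

[8] P. Jeavons, D. Cohen, and M. C. Cooper, "Constraints, consistency and closure," *Artificial Intelligence*, vol. 101, 1998.

[9] D. Kempe, J. Kleinberg, and A. Kumar, "Connectivity and inference problems for temporal networks," *J. Comput. Syst. Sci.*, vol. 64, 2002.

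[10] P. N. Klein, S. A. Plotkin, S. Rao, and É. Tardos, "Approximation algorithms for Steiner and directed multicuts," *J. Algorithms*, vol. 22, 1997.

[11] M. Kozik and S. Živný, "Constant-factor approximation of MinCostCSP with a conservative majority polymorphism," arXiv:2607.10667, 2026.

[12] N. Linial and M. Saks, "Low diameter graph decompositions," *Combinatorica*, vol. 13, 1993.

[13] D. H. Lorenz, A. Orda, D. Raz, and Y. Shavitt, "Efficient QoS partition and routing of unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 14, no. 6, 2006.

[14] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.

[15] OpenAI, "Constant-factor hardness of directed feedback vertex set," preprint, github.com/openai/math, 2026.

[16] A. Orda and A. Sprintson, "A scalable approach to the partition of QoS requirements in unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 13, 2005.

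[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[18] D. Raz and Y. Shavitt, "Optimal partition of QoS requirements with discrete cost functions," *IEEE J. Select. Areas Commun.*, vol. 18, no. 12, 2000.

[19] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[20] M. Skutella, "Approximation algorithms for the discrete time-cost tradeoff problem," *Math. Operations Res.*, vol. 23, 1998.

[21] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory of Computing*, vol. 9, 2013.

[22] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.
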